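\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,total={6.3in,9.2in}]{geometry}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}\newcommand{\Pa}{\mathcal{P}}\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}\newcommand{\D}{\mathcal{D}}\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}\newcommand{\K}{\mathcal{K}}\newcommand{\B}{\mathcal{B}}
\newcommand{\Lo}{\mathcal{L}}\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\bx}{\mathbf{x}}\newcommand{\bp}{\mathbf{p}}
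\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\sym}{sym}

\title{When Do All Followers Agree? An Exact Comparison of Cooperating and Competing Leaders in Linear-Quadratic Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two leaders govern a mean field of followers, and either compete (Nash) or cooperate (Pareto). Earlier work ranks the followers' costs under these regimes for scalar, symmetric leaders who are unaffected by the followers, and for small perturbations of that case. We treat the general linear-quadratic model, with arbitrary dimensions, heterogeneous leaders and mean field feedback. We assume that the system starts at rest, has no constant targets, and has solvable equilibrium Riccati equations. Fix an \emph{issue}, that is, a linear output of the equilibrium state. We give a necessary and sufficient condition for one regime to be weakly better for \emph{every} follower who faces a convex, not necessarily quadratic, control problem driven by that issue. It consists of pointwise matrix conditions and the solvability of a family of \emph{symmetric} Riccati equations. On a scalar issue, if two explicit numbers have the same sign, that sign selects a regime which all such followers prefer up to a critical horizon. The critical horizon is infinite on a nonempty open set of models. On issues of higher dimension, followers generically disagree at every horizon. The two regimes are not on an equal footing. Suppose the leaders' noise is nondegenerate, and that either one leader's control directly affects the other's terminal cost, or there is no feedback and the regimes differ. Then competition cannot be unanimously preferred on all of the leaders' issues, whereas cooperation can.
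\end{abstract}

\section{Introduction}

Mean field games with dominating players \cite{BCY} describe a large community whose aggregate behaviour is steered by a few agents. With two such leaders, for example two parties facing an electorate \cite{Alesina} or two suppliers facing many price takers, the outcome depends on whether they compete or cooperate. Which regime is better for the community? This is not a question about the price of anarchy \cite{BZ}. The followers take no part in the leaders' agreement and have no guarantee of gaining from it.

Chu, Ng, Yam and Zheng \cite{CNYZ} formulated this question in a linear-quadratic model and solved both games by non-symmetric Riccati equations. Their comparison \cite[Theorem 4.2]{CNYZ} requires scalar states, leaders who are symmetric up to scale, no influence of the followers on the leaders, and sign and size conditions on the followers. A continuity argument extends it to nearby models. They identify the lack of comparison theorems for non-symmetric Riccati equations as the obstacle, and leave a decisive condition for the general model open.

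We start from a feature of their result. When the leaders start at rest, the preferred regime is the same for both sign patterns of the followers that they consider. This suggests that the followers' own coefficients may be irrelevant. We therefore ask when one regime is better for \emph{all} convex followers exposed to a given output, or issue, of the system. We answer this question in the general model, started at rest, at every horizon where the equilibrium Riccati equations are solvable.

Theorem \ref{thm:main} is the main result. Cooperation is unanimously preferred if and only if it leaves less residual uncertainty about the issue at every date. This in turn is equivalent to three pointwise conditions together with the solvability of symmetric Riccati equations. The non-symmetric equations supply the coefficients, but their solutions never have to be ordered. If the issue includes the mean field, the theorem ranks the equilibrium costs of the representative follower, with feedback present.

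The criterion has several consequences. Theorem \ref{thm:index} expresses the alignment of interests through explicit indices. Under strong mean reversion and small terminal weights, indices of a common sign settle a scalar issue at all horizons, for heterogeneous leaders with feedback. On issues of dimension two or more, unanimity requires a symmetry that generically fails. Theorem \ref{thm:nogo} shows that, under nondegeneracy conditions, competition is never unanimous on all of the leaders' issues. Corollary \ref{cor:closed} gives closed-form answers in two classes without feedback. One contains the leaders of \cite{CNYZ}, for whom agreement in favour of one regime on the sum of the states comes with agreement in favour of the other on their difference. Theorem \ref{thm:mf} shows that an arbitrarily weak mean field interaction left out of the issue can reverse the ranking.

Several ideas are borrowed. Comparing all convex decision problems through a coupling goes back to Blackwell, Strassen, and Rothschild and Stiglitz \cite{Blackwell,Strassen,RS}. Functional convex orders for diffusions, with applications to control, are developed in \cite{Pages,BLL}. They typically compare equations with the same drift and ordered diffusion coefficients; our regimes have the same noise and different drifts. Triangular factors of Gaussian processes also underlie the adapted transport theory of \cite{GW}. Lemma \ref{lem:nest} is the nest algebra interpolation theorem of \cite{KMT} (see also \cite{Anoussis}), and we include a short proof. The integrations by parts behind the Riccati criterion follow Goh \cite{Goh}. The mechanism in Theorem \ref{thm:mf} is akin to the harmful public information of Morris and Shin \cite{MS}.

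Section \ref{sec:setting} sets up the problem and Section \ref{sec:sol} constructs the two equilibria. Section \ref{sec:compare} states the results, Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

Let $W=(W^\alpha,W^\beta)$ and $W^1$ be independent Wiener processes, and let $(\F_t)$ be the augmented filtration of $W$. For $\gamma\in\{\alpha,\beta\}$, write $\gamma'$ for the other leader. As in \cite{CNYZ}, the leaders and the representative follower have dynamics
\begin{align*}
dx_\gamma&=(A_\gamma x_\alpha+B_\gamma x_\beta+C_\gamma z+D_\gamma v_\gamma)\,dt+\sigma_\gamma\,dW^\gamma,\\
dx_1&=(A_1x_1+B_1z+C_1x_\alpha+D_1x_\beta+E_1v_1)\,dt+\sigma_1\,dW^1,
\end{align*}
where $z(t)=\E[x_1(t)\mid\F_t]$ in equilibrium. Their costs are
\begin{align*}
J_\gamma&=\E\Big[\int_0^T\!\big(|x_\gamma-F_\gamma z-G_\gamma x_{\gamma'}|^2_{Q_\gamma}+|v_\gamma|^2_{R_\gamma}\big)dt+|x_\gamma-\bar F_\gamma z-\bar G_\gamma x_{\gamma'}|^2_{\bar Q_\gamma}(T)\Big],\\
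J_1&=\E\Big[\int_0^T\!\big(|x_1-F_1z-G_1x_\alpha-H_1x_\beta|^2_{Q_1}+|v_1|^2_{R_1}\big)dt\\
&\hspace{5cm}+|x_1-\bar F_1z-\bar G_1x_\alpha-\bar H_1x_\beta|^2_{\bar Q_1}(T)\Big].
\end{align*}
The matrices are constant and of arbitrary compatible sizes. The $R$'s are positive definite, and the $Q$'s and $\bar Q$'s are positive semi-definite. Put $x=(x_\alpha,x_\beta)\in\R^n$. The system starts at rest: $x(0)=0$, and $x_1(0)$ is centred, square integrable and independent of the noises. We say there is \emph{no feedback} if all $C_\gamma,F_\gamma,\bar F_\gamma$ vanish.

\begin{definition}[Nash and Pareto Games]
Each leader commits to a square-integrable $(\F_t)$-progressive control, anticipating the followers' mean field equilibrium. Under \emph{competition} ($\I=\N$), each $v_\gamma$ minimizes $J_\gamma$ given $v_{\gamma'}$. Under \emph{cooperation} ($\I=\Pa$), the pair minimizes $J_\alpha+J_\beta$.
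\end{definition}

Let $\xi$ be the part of a follower's state that is forced on him by others:
\[
\xi'=A_1\xi+B_1z+C_1x_\alpha+D_1x_\beta,\qquad \xi(0)=0.
\]
An \emph{issue} is an $\R^k$-valued linear function $y$ of $X=(x,z,\xi)$. Its equilibrium paths are denoted by $y^\N$ and $y^\Pa$.

\begin{definition}[Unanimity]
A \emph{convex follower} exposed to $y$ has a private filtration independent of $W$, a separable Hilbert space $\mathcal V$ of square-integrable processes progressive for that filtration, and a convex lower semicontinuous loss $\Psi:C([0,T];\R^k)\times\mathcal V\to[0,\infty]$. He takes $y$ as given, and his value is $V(y)=\inf_v\E\Psi(y,v)$. The infimum is over square-integrable $\mathcal V$-valued functions $v$ of $W$ whose restriction to $[0,t]$ is $\F_t$-measurable for each $t$. Cooperation is \emph{unanimous on $y$} if $V(y^\Pa)\le V(y^\N)$ for every convex follower. Unanimity of competition is the reverse inequality.
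\end{definition}

This covers linear dynamics of any dimension with private noise, convex costs and convex constraints. It also covers the representative follower. Indeed, $x_1-\xi$ is driven only by $v_1$ and private randomness. So if $(\bar F_1,\bar G_1,\bar H_1)=(F_1,G_1,H_1)$, his equilibrium cost is $J_1^\I=V(y^\I)$ for the issue
\begin{equation}\label{eq:rep}
y=F_1z+G_1x_\alpha+H_1x_\beta-\xi .
\end{equation}
In general one appends to $y$ the same expression with barred coefficients.

\begin{definition}[Test Communities]\label{def:test}
Fix $F<1$, $\eta\in\R^r$, an $\R^k$-valued polynomial $f$ and an $r\times r$ matrix polynomial $g$. A \emph{test community} takes $y$ as given. Each member, given the community's mean control $\bar v$, minimizes
\[
\E\Big|\int_0^T g\,(v-F\bar v)\,dt-\eta\int_0^T f\cdot y\,dt\Big|^2+\E\int_0^T|v|^2dt.
\]
If $F=0$ and $r=1$, we speak of a \emph{test follower}.
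\end{definition}

The integrals in the first term are terminal outputs of chains of integrators. Test communities are therefore linear-quadratic mean field games with constant coefficients, and test followers are convex followers.

\begin{remark}\label{rem:mean}
Deterministic initial states and constant targets add a deterministic mean to $y^\I$. If the two means differ, the followers with losses $(\int f\cdot y\,dt-a)^2$ disagree for suitable $f$ and $a\to\pm\infty$, so neither regime is unanimous. If they coincide, the mean can be absorbed into $\Psi$. We do not treat random initial states of the leaders.
\end{remark}

\section{Construction of the Equilibria}\label{sec:sol}

We arrange the optimality system of \cite{CNYZ} so that the two games differ in a single matrix. Let
\[
L_\gamma X=x_\gamma-F_\gamma z-G_\gamma x_{\gamma'},\qquad L_1X=(I-F_1)z-G_1x_\alpha-H_1x_\beta,
\]
and define $\bar L_\gamma,\bar L_1$ likewise. Put $S_1=E_1R_1^{-1}E_1^\top$. The follower's maximum principle, conditioned on $\F_t$, gives
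\begin{equation}\label{eq:fol}
\begin{aligned}
dX&=\Big(\mathbb AX+\sum_\gamma\mathbb D_\gamma v_\gamma-\mathbb JS_1\zeta\Big)dt+\hat\sigma\,dW,\\
-d\zeta&=(A_1^\top\zeta+Q_1L_1X)\,dt-d(\text{martingale}),\qquad\zeta(T)=\bar Q_1\bar L_1X(T).
\end{aligned}
\end{equation}
Here $\mathbb A$ collects the drift coefficients of $(x,z,\xi)$. The matrices $\mathbb D_\gamma$, $\hat\sigma$ and $\mathbb J$ place $D_\gamma$, $\diag(\sigma_\alpha,\sigma_\beta)$ and $I$ in the rows of $x_\gamma$, $x$ and $z$, respectively. The adjoint system for $J_\gamma$ is
\begin{equation}\label{eq:adj}
\begin{aligned}
ds_\gamma&=(A_1s_\gamma-S_1\mathbb J^\top p_\gamma)\,dt,\qquad s_\gamma(0)=0,\\
-dp_\gamma&=(\mathbb A^\top p_\gamma+L_\gamma^\top Q_\gamma L_\gamma X+L_1^\top Q_1s_\gamma)\,dt-d(\text{martingale}),\\
p_\gamma(T)&=\bar L_\gamma^\top\bar Q_\gamma\bar L_\gamma X(T)+\bar L_1^\top\bar Q_1s_\gamma(T).
\end{aligned}
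\end{equation}
Let $(\tilde X,\tilde\zeta)$ be a variation of \eqref{eq:fol}, and apply It\^o's formula to $p_\gamma\cdot\tilde X-s_\gamma\cdot\tilde\zeta$. This shows that half the gradient of $J_\gamma$ is $R_\gamma v_\gamma+\mathbb D_\gamma^\top p_\gamma$ in $v_\gamma$, and $\mathbb D_{\gamma'}^\top p_\gamma$ in $v_{\gamma'}$. The costs are convex, so the two regimes are characterized by
\[
v_\gamma^\N=-R_\gamma^{-1}\mathbb D_\gamma^\top p_\gamma,\qquad v_\gamma^\Pa=-R_\gamma^{-1}\mathbb D_\gamma^\top(p_\alpha+p_\beta).
\]
With $\bx=(X,s_\alpha,s_\beta)$ and $\bp=(p_\alpha,p_\beta,\zeta)$, these relations take the form
\[
d\bx=(\mathbf A\bx-\mathbf B^\I\bp)dt+\Sigma\,dW,\quad -d\bp=(\mathbf C\bp+\mathbf D\bx)dt-d(\text{martingale}),\quad\bp(T)=\mathbf E\bx(T).
\]
The associated Riccati equations, for this system and for \eqref{eq:fol}, are
\begin{equation}\label{eq:ric}
\begin{aligned}
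-(\Gamma^\I)'&=\Gamma^\I\mathbf A+\mathbf C\Gamma^\I-\Gamma^\I\mathbf B^\I\Gamma^\I+\mathbf D,&\Gamma^\I(T)&=\mathbf E,\\
-\Lambda'&=\Lambda\mathbb A+A_1^\top\Lambda-\Lambda\mathbb JS_1\Lambda+Q_1L_1,&\Lambda(T)&=\bar Q_1\bar L_1.
\end{aligned}
\end{equation}
Let $T_{\max}\in(0,\infty]$ be the supremum of the horizons for which $\Gamma^\N,\Gamma^\Pa,\Lambda$ exist on $[0,T]$.

\begin{assumption}
Throughout, $T<T_{\max}$.
\end{assumption}

Then $\Lambda$ decouples \eqref{eq:fol}, $\Lambda^\top$ decouples \eqref{eq:adj}, and $\Gamma^\I$ decouples the full system. Each game therefore has a unique solution, with $\bp=\Gamma^\I\bx$ and
\[
d\bx^\I=\A^\I(t)\bx^\I dt+\Sigma\,dW,\qquad\bx^\I(0)=0,\qquad\A^\I=\mathbf A-\mathbf B^\I\Gamma^\I.
\]
Put $\Omega=\Sigma\Sigma^\top$. We write an issue as $y=\bc^\top\bx$, and denote by $c$ the block of $\bc$ in the rows of $x$.

\section{Cooperation versus Competition}\label{sec:compare}

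\subsection{An Exact Criterion}

For $f\in L^2([0,T];\R^k)$, define the deterministic quantity
\[
\D_t(f)=\Var\Big(\int_0^Tf\cdot y^\N ds\,\Big|\,\F_t\Big)-\Var\Big(\int_0^Tf\cdot y^\Pa ds\,\Big|\,\F_t\Big).
\]
We stack the two regimes, giving them opposite signs:
\[
\A=\diag(\A^\N,\A^\Pa),\quad\Theta=\diag(\Omega,-\Omega),\quad\bc_0=\begin{pmatrix}\bc\\ \bc\end{pmatrix},\quad\bc_1=\A^\top\bc_0,\quad\bc_2=\A^\top\bc_1+\bc_1'.
\]
With $\sym M=(M+M^\top)/2$, set
\begin{gather*}
\Delta=\bc_1^\top\Theta\bc_0=\bc^\top(\A^\N-\A^\Pa)\Omega\bc,\qquad \ell=(\A\Theta-\Theta\A^\top)\bc_0,\\
\rho=\sym\big(\bc_1^\top\Theta\bc_1-2\bc_0^\top\Theta\A^\top\bc_1-\Delta'\big).
\end{gather*}

\begin{theorem}\label{thm:main}
For every issue $y$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Cooperation is unanimous on $y$.
\item Every test follower satisfies $V(y^\Pa)\le V(y^\N)$.
\item $\D_t(f)\ge0$ for all $t\in[0,T]$ and all $f$.
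\item $\Delta$ is symmetric and $\rho\succeq0$ on $[0,T]$, $\Delta(T)\succeq0$, and for every $\varepsilon>0$ the symmetric Riccati equation
\begin{equation}\label{eq:Pi}
\begin{aligned}
-\Pi'&=\A^\top\Pi+\Pi\A-\Pi\Theta\Pi+(\bc_2+\Pi\ell)(\rho+\varepsilon I)^{-1}(\bc_2+\Pi\ell)^\top,\\
\Pi(T)&=\bc_1(T)\big(\Delta(T)+\varepsilon I\big)^{-1}\bc_1(T)^\top
\end{aligned}
\end{equation}
has a solution on $[0,T]$.
\end{enumerate}
If $\Delta$ is symmetric and $\Delta(T)$ and $\rho$ are positive definite, solvability of \eqref{eq:Pi} for $\varepsilon=0$ implies (a). The same statements hold for competition, with the regimes exchanged and $\Theta$ replaced by $-\Theta$.
\end{theorem}

The proof is in Appendix \ref{app:main}. The coefficients depend on time only through $T-t$, so $\D_t$ at horizon $T$ is $\D_0$ at horizon $T-t$. By (c) and continuity, the horizons at which a regime is unanimous form an initial interval, possibly empty, that is closed in $(0,T_{\max})$.

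\subsection{Alignment Indices}

Let $S=\diag(D_\gamma R_\gamma^{-1}D_\gamma^\top)_{\gamma=\alpha,\beta}$ and $\Omega_x=\diag(\sigma_\gamma\sigma_\gamma^\top)_{\gamma=\alpha,\beta}$. The matrix
\[
\Xi=\begin{pmatrix}G_\beta^\top Q_\beta G_\beta&-G_\beta^\top Q_\beta\\-G_\alpha^\top Q_\alpha&G_\alpha^\top Q_\alpha G_\alpha\end{pmatrix}
\]
records the marginal cost that each leader's state imposes on the other. Define $\bar\Xi$ from the barred coefficients. The \emph{alignment indices} of the issue are
\[
\fa=c^\top S\,\Xi\,\Omega_xc,\qquad\bar\fa=c^\top S\,\bar\Xi\,\Omega_xc.
\]
The matrix $\mathbf B^\Pa-\mathbf B^\N$ has nonzero entries only in the rows of $x$, and so does $\Omega\bc$. Reading off \eqref{eq:adj} gives
\begin{equation}\label{eq:indices}
\bc^\top(\mathbf B^\Pa-\mathbf B^\N)\mathbf D\,\Omega\bc=\fa,\qquad\Delta(T)=\bc^\top(\mathbf B^\Pa-\mathbf B^\N)\mathbf E\,\Omega\bc=\bar\fa.
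\end{equation}
Like $\Delta(T)$, the matrix $\rho(T)$ does not depend on $T$. By \eqref{eq:ric} it is an explicit polynomial in $\bc$, the coefficients and the inverses of the $R$'s. It equals $\sym\fa$ when there are no terminal costs.

\begin{theorem}\label{thm:index}
\begin{enumerate}[label=(\roman*)]
\item If $\bar\fa$ is not symmetric, neither regime is unanimous at any horizon. For $k\ge2$, this is the case outside a closed null set of models and issues.
\item Let $k=1$. If $\bar\fa\rho(T)<0$, neither regime is unanimous at any horizon. If $\bar\fa$ and $\rho(T)$ are both positive (resp.\ negative), there is $T^*\in(0,T_{\max}]$ such that cooperation (resp.\ competition) is unanimous for $T\le T^*$. For $T>T^*$, each regime is strictly preferred by some test follower.
\item Let $k=1$, and let $\fa$ and $\bar\fa$ be both positive (resp.\ negative). Form the model $\mathfrak M_\lambda$ by subtracting $\lambda I$ from $A_\alpha,B_\beta,A_1$ and dividing $\bar Q_\alpha,\bar Q_\beta,\bar Q_1$ by $\lambda$. For $\lambda\ge\lambda_0$, this model has $T_{\max}=\infty$, and cooperation (resp.\ competition) is unanimous at every horizon. The constant $\lambda_0$ depends only on upper bounds for $\bc$, the coefficients and the inverses of the $R$'s, and on a lower bound for $\min(|\fa|,|\bar\fa|)$.
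\end{enumerate}
\end{theorem}

Since $\lambda_0$ is locally uniform, (iii) gives a nonempty open set of models with a ranking valid at all horizons. No symmetry of the leaders is required, and feedback is allowed. The issue \eqref{eq:rep} yields the following.

\begin{corollary}\label{cor:rep}
Let $x_1$ be scalar and $(\bar F_1,\bar G_1,\bar H_1)=(F_1,G_1,H_1)$, and compute the indices with $c=(G_1,H_1)^\top$. If both are positive, then for all large $\lambda$ the model $\mathfrak M_\lambda$ satisfies $J_1^\Pa\le J_1^\N$ at every horizon. If both are negative, the inequality is reversed.
\end{corollary}

\subsection{The Asymmetry between the Regimes}

\begin{theorem}\label{thm:nogo}
Let $\Omega_x\succ0$, and let $c_1,\dots,c_n$ satisfy $c_i^\top\Omega_xc_j=\delta_{ij}$. Assume one of the following:
\begin{enumerate}[label=(\roman*)]
\item $\bar Q_\beta\bar G_\beta D_\alpha\ne0$ or $\bar Q_\alpha\bar G_\alpha D_\beta\neq0$;
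\item there is no feedback, and $x^\N\ne x^\Pa$.
\end{enumerate}
Then competition fails to be unanimous on at least one of the scalar issues $c_i^\top x$. In particular, it is not unanimous on $x$.
\end{theorem}

Cooperation faces no such obstruction. The matrices $\sym(S\Xi\Omega_x)$ and $\sym(S\bar\Xi\Omega_x)$ can both be positive definite, for instance for identical scalar leaders with $G_\gamma=\bar G_\gamma=2$ and positive weights and noise. Theorem \ref{thm:index}(iii) then gives an open set of models in which cooperation is unanimous on every scalar issue $c^\top x$, at every horizon.

\subsection{Comparison in Closed Form}

When the issue is a Markov process in both regimes, the pointwise conditions alone decide.

\begin{proposition}\label{prop:markov}
Suppose $dy^\I=-\Upsilon^\I(t)y^\I dt+\sigma_0\,dW$, with $\Upsilon^\I$ of class $C^1$ and $\sigma_0\sigma_0^\top=I$. Put $U^\I=(\Upsilon^\I)^\top\Upsilon^\I-(\Upsilon^\I)'$. Then cooperation is unanimous on $y$ if and only if $\Upsilon^\Pa-\Upsilon^\N$ is symmetric on $[0,T]$ and positive semi-definite at $T$, and $U^\Pa-U^\N\succeq0$ on $[0,T]$. For competition, exchange the regimes.
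\end{proposition}

\begin{corollary}\label{cor:closed}
Assume there is no feedback. The following hold at every horizon $T<T_{\max}$.
\begin{enumerate}[label=(\roman*)]
\item Let $B_\alpha=0$, $A_\beta=0$ and $\Omega_x=\theta S\succ0$ for some $\theta>0$. The dimensions and $A_\alpha,B_\beta$ are arbitrary. Cooperation is unanimous on $x$ if and only if $\Xi$ and $\bar\Xi$ are symmetric and positive semi-definite. Competition is unanimous on $x$ if and only if $\Xi=\bar\Xi=0$.
\item Let the leaders be scalar, with $A_\alpha=B_\beta=a$ and $B_\alpha=A_\beta=b$. Suppose they share the coefficients $D,R,Q,\bar Q,G,\bar G$, while $\sigma_\alpha,\sigma_\beta$ are arbitrary. If $b\ge0$ and $G,\bar G\in(-1,0]$, cooperation is unanimous on $x_\alpha+x_\beta$ and competition is unanimous on $x_\alpha-x_\beta$. If $b\le0$ and $G,\bar G\in[0,1)$, the regimes are exchanged.
\end{enumerate}
\end{corollary}

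After rescaling $x_\beta$, the leaders in (ii) are those of the base model of \cite{CNYZ}. For convex followers exposed only to their sum, no condition on signs, sizes or dimensions is needed. The theorem of \cite{CNYZ} also addresses nonzero initial states and followers exposed to $z$, which (ii) does not.

\subsection{The Role of the Mean Field}

The issue \eqref{eq:rep} contains $z$. The next result shows that a community's own mean field cannot be dropped from the issue, however weak the interaction.

\begin{theorem}\label{thm:mf}
Let $k=1$, $F<1$ and $F\neq0$, and suppose $\Delta$ is not identically zero. Then each regime is strictly preferred, in equilibrium, by some test community with parameter $F$ and $r=2$. On the other hand, if cooperation is unanimous on $y$, the equilibrium costs of every test community with parameter $F$ satisfy
\[
J^\Pa\le\Big(1+\frac{F^2}{4(1-F)}\Big)J^\N.
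\]
\end{theorem}

The results stated after Theorem \ref{thm:main} are proved in Appendix \ref{app:rest}.

\section{Examples}\label{sec:ex}

\subsection{Heterogeneous Scalar Leaders with Feedback}

Let all states and noises be scalar, with $D_\gamma,\sigma_\gamma,Q_\gamma$ nonzero, and put $S_\gamma=D_\gamma^2/R_\gamma$. For the representative follower of Corollary \ref{cor:rep},
\[
\fa=S_\alpha Q_\beta G_\beta G_1\big(\sigma_\alpha^2G_\beta G_1-\sigma_\beta^2H_1\big)+S_\beta Q_\alpha G_\alpha H_1\big(\sigma_\beta^2G_\alpha H_1-\sigma_\alpha^2G_1\big).
\]
The formula for $\bar\fa$ has bars on $Q_\gamma$ and $G_\gamma$. If $G_\alpha,G_\beta<0$ and $G_1H_1>0$, then $\fa>0$. This agrees with the intuition of \cite{CNYZ} that aligned leaders should cooperate. If $G_\alpha,G_\beta>0$, then $\fa<0$ whenever
\[
G_\beta<\frac{\sigma_\beta^2H_1}{\sigma_\alpha^2G_1}<\frac1{G_\alpha}.
\]
Conflict between the leaders is not enough by itself to favour competition. A partisan follower, with $H_1=0$, has $\fa=S_\alpha Q_\beta\sigma_\alpha^2G_\beta^2G_1^2\ge0$ whatever the sign of $G_\beta$.

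\subsection{A Finite Critical Horizon}

In Corollary \ref{cor:closed}(ii), take $a=b=\bar Q=0$, $D=R=\sigma_\gamma=1$, $Q=4$ and $G=-1/2$, and consider the issue $x_\alpha$. The processes $(x_\alpha\pm x_\beta)/\sqrt2$ are independent. By \eqref{eq:U} below, $(U^\N,U^\Pa)$ equals $(6,9)$ for the sum and $(2,1)$ for the difference, and $\Upsilon^\I(T)=0$.

By \eqref{eq:energy}, their conditional covariance operators are $(\mathsf L+U^\I)^{-1}$. Here $\mathsf L=-d^2/ds^2$ on $[t,T]$, with a Dirichlet condition at $t$ and a Neumann condition at $T$. So $2\D_t$ is the quadratic form of $d(\mathsf L)$, where
\[
d(\mu)=\frac1{\mu+6}-\frac1{\mu+9}+\frac1{\mu+2}-\frac1{\mu+1}=\frac{2(\mu^2-3\mu-24)}{(\mu+1)(\mu+2)(\mu+6)(\mu+9)}.
\]
The least eigenvalue of $\mathsf L$ is $\pi^2/(4(T-t)^2)$. Cooperation is therefore unanimous on $x_\alpha$ exactly when
\[
T\le\pi\big/\sqrt{6+2\sqrt{105}}\approx0.610.
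\]

\section{Conclusion}\label{sec:concl}

For the general two-leader model started at rest, we have determined exactly when one regime is better for all convex followers exposed to a given issue. Agreement on one issue is a robust phenomenon, agreement on several issues jointly is exceptional, and cooperation can command agreement where competition cannot.

The results have three limits. The criterion is necessary for unanimity, but only sufficient for the preference of one prescribed follower. The followers who feed back on the leaders are linear-quadratic, and other convex followers take the issue as given. Finally, we do not know whether Theorem \ref{thm:nogo} holds with feedback when its condition (i) fails.

\begin{thebibliography}{99}\small
\bibitem{AFIJ} H. Abou-Kandil, G. Freiling, V. Ionescu and G. Jank. \emph{Matrix Riccati Equations in Control and Systems Theory}. Birkh\"auser, 2003.
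\bibitem{Alesina} A. Alesina. Credibility and policy convergence in a two-party system with rational voters. \emph{Amer. Econ. Rev.} 78 (1988).
\bibitem{Anoussis} M. Anoussis. Interpolating operators in nest algebras. \emph{Proc. Amer. Math. Soc.} 114 (1992), 707--710.
\bibitem{BZ} T. Ba\c{s}ar and Q. Zhu. Prices of anarchy, information, and cooperation in differential games. \emph{Dyn. Games Appl.} 1 (2011).
\bibitem{BCY} A. Bensoussan, M. H. M. Chau and S. C. P. Yam. Mean field games with a dominating player. \emph{Appl. Math. Optim.} 74 (2016).
\bibitem{BLL} A. Bernou, T. Le Gall and Y. Liu. Convex order and increasing convex order for McKean--Vlasov processes with common noise. arXiv:2504.17576.
\bibitem{Blackwell} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24 (1953).
\bibitem{CNYZ} D. Chu, K. T. H. Ng, S. C. P. Yam and H. Zheng. Mean field analysis of two-party governance: competition versus cooperation among leaders. arXiv:2311.10354.
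\bibitem{Goh} B. S. Goh. Necessary conditions for singular extremals involving multiple control variables. \emph{SIAM J. Control} 4 (1966).
\bibitem{GW} M. Gunasingam and T.-K. L. Wong. Adapted optimal transport between filtered Gaussian processes. arXiv:2604.22159.
\bibitem{KMT} E. G. Katsoulis, R. L. Moore and T. T. Trent. Interpolation in nest algebras and applications to operator corona theorems. \emph{J. Operator Theory} 29 (1993), 115--123.
\bibitem{MS} S. Morris and H. S. Shin. Social value of public information. \emph{Amer. Econ. Rev.} 92 (2002).
\bibitem{Pages} G. Pag\`es. Convex order for path-dependent derivatives: a dynamic programming approach. arXiv:1407.6348.
\bibitem{RS} M. Rothschild and J. E. Stiglitz. Increasing risk: I. A definition. \emph{J. Econ. Theory} 2 (1970).
\bibitem{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36 (1965).
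\end{thebibliography}

\begin{appendices}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\pi^\I$ solve $-(\pi^\I)'=(\A^\I)^\top\pi^\I+\bc f$ with $\pi^\I(T)=0$, and put $\phi^\I=\Sigma^\top\pi^\I$. It\^o's formula for $\pi^\I\cdot\bx^\I$ gives $\int_0^Tf\cdot y^\I ds=\int_0^T\phi^\I\cdot dW$. With $\pi=(\pi^\N,\pi^\Pa)$, it follows that
\begin{equation}\label{eq:D}
\D_t(f)=\int_t^T\big(|\phi^\N|^2-|\phi^\Pa|^2\big)ds=\int_t^T\pi^\top\Theta\pi\,ds.
\end{equation}
The implication (a)$\Rightarrow$(b) is trivial. We prove (b)$\Rightarrow$(c), (c)$\Rightarrow$(a) and (c)$\Leftrightarrow$(d). The arguments are unchanged if the regimes are exchanged.

\subsection{Test Communities}

Put $\kappa=1-F$ and $\psi(\G)=(I+\G)(I+\kappa\G)^{-2}$.

\begin{lemma}\label{lem:test}
A test community has a unique equilibrium, with cost
\[
J^\I=\int_0^T\eta^\top\psi(\G(s))\eta\;|\phi^\I(s)|^2ds,\qquad\G(s)=\int_s^Tgg^\top dt.
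\]
Moreover, let $t_0\in(0,T)$, $f\in L^2$, $\G_-\succeq\G_+\succeq0$ and $\omega_\pm=\eta^\top\psi(\G_\pm)\eta$. Then
\begin{equation}\label{eq:step}
\omega_-\D_0(f)+(\omega_+-\omega_-)\D_{t_0}(f)
\end{equation}
is a limit of differences $J^\N-J^\Pa$ of test communities with the given $F$ and $r$.
\end{lemma}

\begin{proof}
By strict convexity all members use the same control. It is an equilibrium exactly when
\[
v(t)=-g(t)^\top\E[Y\mid\F_t],\qquad Y=\kappa\int_0^Tgv\,dt-\eta\int_0^T\phi^\I\cdot dW.
\]
Taking expectations gives $(I+\kappa\G(0))\E Y=0$, so $Y=\int N\,dW$ for some $N$. By Fubini's theorem, $\int gv\,dt=-\int\G N\,dW$. The equilibrium condition is thus $(I+\kappa\G)N=-\eta(\phi^\I)^\top$. The cost is $\int\tr(N^\top(I+\G)N)\,ds$, which is the stated formula.

The cost is continuous in $(f,g)\in L^2\times L^2$, and polynomials are dense. Take $g=\varepsilon^{-1/2}(\G_--\G_+)^{1/2}$ on $[t_0-\varepsilon,t_0]$, $g=\varepsilon^{-1/2}\G_+^{1/2}$ on $[T-\varepsilon,T]$, and $g=0$ elsewhere. As $\varepsilon\downarrow0$, $\G$ converges boundedly to $\G_-$ on $[0,t_0)$ and to $\G_+$ on $(t_0,T)$. This gives \eqref{eq:step}.
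\end{proof}

Now take $F=0$, $r=\eta=1$, $\G_+=0$ and $\G_-\to\infty$. Then \eqref{eq:step} tends to $\D_{t_0}(f)$. With continuity in $t_0$, this proves (b)$\Rightarrow$(c).

\subsection{A Causal Coupling}

Write $\K^\I f=\phi^\I$, and let $\mathsf P_t$ be multiplication by $1_{[t,T]}$. Condition (c) says that $\|\mathsf P_t\K^\Pa f\|\le\|\mathsf P_t\K^\N f\|$ for all $t$ and $f$.

\begin{lemma}[\cite{KMT}]\label{lem:nest}
Under (c), there is a contraction $\B$ on $L^2$ such that $\B\K^\N=\K^\Pa$ and $\mathsf P_t\B=\mathsf P_t\B\mathsf P_t$ for all $t$.
\end{lemma}

\begin{proof}
Fix a partition $0=t_0<\dots<t_m=T$ and write $\mathsf P_j=\mathsf P_{t_j}$. Starting from $\B_m=0$, we construct contractions $\B_j=\mathsf P_j\B_j\mathsf P_j$ such that $\B_j\K^\N=\mathsf P_j\K^\Pa$ and $\mathsf P_i\B_j=\B_i$ for $i\ge j$.

Given $\B_{j+1}$, put $\mathsf U=(\mathsf P_j-\B_{j+1}^*\B_{j+1})^{1/2}$. Then
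\[
\|\mathsf U\K^\N f\|^2=\|\mathsf P_j\K^\N f\|^2-\|\mathsf P_{j+1}\K^\Pa f\|^2\ge\|(\mathsf P_j-\mathsf P_{j+1})\K^\Pa f\|^2.
\]
So $\mathsf U\K^\N f\mapsto(\mathsf P_j-\mathsf P_{j+1})\K^\Pa f$ extends to a contraction $\mathsf O$ with values in the range of $\mathsf P_j-\mathsf P_{j+1}$. Set $\B_j=\mathsf O\mathsf U+\B_{j+1}$. The two summands have orthogonal ranges, so $\B_j^*\B_j\preceq\mathsf P_j$. The other properties are immediate.

Let $\B$ be a weak operator cluster point of the operators $\B_0$ along dyadic partitions. It has the required properties for dyadic $t$, and hence for all $t$ by strong continuity of $\mathsf P_t$.
\end{proof}

Let $\tilde W$ be an independent copy of $W$, and write $W(h)=\int h\cdot dW$. The formula
\[
\hat W(h)=W(\B h)+\tilde W\big((I-\B^*\B)^{1/2}h\big)
\]
defines a Wiener process $\hat W$. If $h$ is supported in $[0,t]$, so is $\B h$. Hence $\hat W$ up to time $t$ is measurable for $\F_t\vee\sigma(\tilde W)$.

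Let $v$ be any admissible policy, and let $(\hat y,\hat v)$ be the pair $(y^\N,v)$ evaluated at $\hat W$ in place of $W$. For every $f$,
\[
\E\Big[\int_0^T f\cdot\hat y\,ds\,\Big|\,W\Big]=W(\B\K^\N f)=W(\K^\Pa f),
\]
so $\E[\hat y\mid W]=y^\Pa$. The policy $\check v=\E[\hat v\mid W]$ is obtained by integrating out $\tilde W$, and is therefore admissible. By Jensen's inequality,
\[
V(y^\Pa)\le\E\Psi(y^\Pa,\check v)\le\E\Psi(\hat y,\hat v)=\E\Psi(y^\N,v).
\]
Taking the infimum over $v$ proves (c)$\Rightarrow$(a).

\subsection{An Identity for the Variance Gap}

The parameter $\lambda$ in the next lemma is needed only for Theorem \ref{thm:index}(iii).

\begin{lemma}\label{lem:id}
Let $\lambda\ge0$, $M=\A+\lambda I$ and $t\in[0,T)$. Define $w,u,q,e$ on $[t,T]$ by
\begin{gather*}
-w'+\lambda w=f,\quad w(T)=0,\qquad u'+\lambda u=w,\quad u(t)=0,\\
q=\pi-\bc_0w,\qquad e=q+M^\top\bc_0u.
\end{gather*}
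Then
\begin{equation}\label{eq:e}
-e'+\lambda e=M^\top q+(2\lambda M-M')^\top\bc_0u,\qquad e(T)=M(T)^\top\bc_0u(T),
\end{equation}
and
\begin{multline}\label{eq:id}
\D_t(f)=u(T)^\top\Delta(T)u(T)+\int_t^T\Big[u^\top(2\lambda\Delta-\Delta')u-u^\top(\Delta-\Delta^\top)u'\\
+2u^\top\bc_0^\top\Theta M^\top q+q^\top\Theta q\Big]ds.
\end{multline}
\end{lemma}

\begin{proof}
We have $-q'+\lambda q=M^\top q+M^\top\bc_0w$ and $q(T)=0$, which gives \eqref{eq:e}. Since $\bc_0^\top\Theta\bc_0=0$ and $\bc_0^\top\Theta M^\top\bc_0=\Delta^\top$,
\begin{equation}\label{eq:point}
\pi^\top\Theta\pi=2(u'+\lambda u)^\top(\bc_0^\top\Theta e-\Delta^\top u)+q^\top\Theta q.
\end{equation}
Integrating by parts over $[t,T]$ and using \eqref{eq:e}, we find
\begin{align*}
2\int(u'+\lambda u)^\top\bc_0^\top\Theta e&=2(u^\top\Delta u)(T)+2\int\big[u^\top\bc_0^\top\Theta M^\top q+u^\top(2\lambda\Delta-\Delta')u\big],\\
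-2\int(u'+\lambda u)^\top\Delta^\top u&=-(u^\top\Delta u)(T)-\int\big[u^\top(2\lambda\Delta-\Delta')u+u^\top(\Delta-\Delta^\top)u'\big].
\end{align*}
Add these identities and use \eqref{eq:D}.
\end{proof}

\subsection{The Symmetric Riccati Equation}

Take $\lambda=0$. As $f$ varies, $u$ ranges over all functions in $H^2(t,T)$ with $u(t)=u'(T)=0$.

Suppose $\Delta$ is not symmetric. Then there are vectors $a,b$ such that $a^\top(\Delta-\Delta^\top)b>0$ on some open interval. Let $\chi\ne0$ be smooth and supported in that interval, and take $t=0$ and $u=\chi(s)(a\cos js\pm b\sin js)$. Then
\[
u^\top(\Delta-\Delta^\top)u'=\pm j\chi^2\,a^\top(\Delta-\Delta^\top)b,
\]
while the other terms of \eqref{eq:id} stay bounded as $j\to\infty$. So $\D_0$ takes both signs, and (c) fails.

From now on, let $\Delta$ be symmetric. For $(\bar u,u)\in\R^k\times L^2(t,T)$, let $e$ solve $-e'=\A^\top e-\bc_2u$ with $e(T)=\bc_1(T)\bar u$. Define
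\[
\mathcal Q^\varepsilon_t(\bar u,u)=\bar u^\top(\Delta(T)+\varepsilon I)\bar u+\int_t^T\big[u^\top(\rho+\varepsilon I)u+2u^\top\ell^\top e+e^\top\Theta e\big]ds.
\]
Substituting $q=e-\bc_1u$ in Lemma \ref{lem:id} gives $\D_t(f)=\mathcal Q_t^0(u(T),u)$. The pairs $(u(T),u)$ are dense in $\R^k\times L^2(t,T)$. Hence (c) holds if and only if $\mathcal Q_t^0\ge0$ for all $t<T$. We also note that
\begin{equation}\label{eq:ebound}
\|e\|_\infty\le C(|\bar u|+\|u\|_{L^1}).
\end{equation}

\begin{lemma}\label{lem:jacobi}
Let $\varepsilon\geq0$, and suppose $\mathsf R_0=\Delta(T)+\varepsilon I$ and $\mathsf R=\rho+\varepsilon I$ are positive definite. Then $\mathcal Q_t^\varepsilon$ is coercive for every $t\in[0,T)$ if and only if \eqref{eq:Pi} has a solution on $[0,T]$.
\end{lemma}

\begin{proof}
This is the classical conjugate point argument. Identify $L^2(t,T)$ unitarily with $L^2(0,1)$ by rescaling. The self-adjoint operator of $\mathcal Q_t^\varepsilon$ is then a coercive operator plus a compact one, and it is norm continuous in $t$. It is coercive for $t$ near $T$, by \eqref{eq:ebound}. So it is coercive for all $t$ if and only if it never has a nonzero kernel.

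Given $(\bar u,u)$, let $\mu'=\A\mu+\Theta e+\ell u$ with $\mu(t)=0$. An integration by parts shows that half the gradient of $\mathcal Q_t^\varepsilon$ is
\[
\big(\mathsf R_0\bar u+\bc_1(T)^\top\mu(T),\ \mathsf Ru+\ell^\top e-\bc_2^\top\mu\big).
\]
Elements of the kernel thus correspond to solutions of
\[
e'=-\A^\top e+\bc_2u,\qquad\mu'=\A\mu+\Theta e+\ell u,\qquad u=\mathsf R^{-1}(\bc_2^\top\mu-\ell^\top e),
\]
with $e(T)=-\Pi(T)\mu(T)$ and $\mu(t)=0$. The element is nonzero exactly when $\mu(T)\ne0$.

Let $(\mathsf E,\mathsf M)$ be the matrix solution of this linear system with terminal value $(-\Pi(T),I)$. The kernel at $t$ is nonzero exactly when $\det\mathsf M(t)=0$. Direct substitution shows that $\Pi=-\mathsf E\mathsf M^{-1}$ solves \eqref{eq:Pi} as long as $\mathsf M$ is invertible. Conversely, if $\Pi$ exists on $[0,T]$, then $\mathsf E=-\Pi\mathsf M$. In that case $\mathsf M$ solves a homogeneous linear equation and stays invertible. (This is Radon's lemma; see \cite{AFIJ}.)
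\end{proof}

Assume (c). Taking $u=0$ and $t\uparrow T$ gives $\Delta(T)\succeq0$. Taking $\bar u=0$ and concentrating $u$ near a point gives $\rho\succeq0$, by \eqref{eq:ebound}. For $\varepsilon>0$ the forms $\mathcal Q_t^\varepsilon$ are coercive, so Lemma \ref{lem:jacobi} yields (d).

Conversely, (d) gives $\mathcal Q_t^\varepsilon\ge0$ for every $\varepsilon>0$, and hence (c). The assertion about $\varepsilon=0$ follows from the same lemma. \qed

\section{Proofs of the Remaining Results in Section \ref{sec:compare}}\label{app:rest}

\subsection{Proof of Theorem \ref{thm:index}}

(i) The first claim follows from Theorem \ref{thm:main}(d) and \eqref{eq:indices}. Symmetry of $\bar\fa$ is an algebraic condition. For $k\ge2$ it does not hold identically. To see this, take $\bar G_\alpha=0$ and let the first two components of $y$ be coordinates of $x_\alpha$ and $x_\beta$. Then $\bar\fa_{21}=0$, while $\bar\fa_{12}$ can be nonzero.

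(ii) The first claim again follows from Theorem \ref{thm:main}(d). Suppose $\bar\fa,\rho(T)>0$. By \eqref{eq:ebound}, $\mathcal Q_t^0$ is coercive for small $T-t$. So the interval of horizons at which cooperation is unanimous is nonempty; let $T^*$ be its supremum. For $T>T^*$ cooperation is not unanimous, and neither is competition, because $\bar\fa>0$. Theorem \ref{thm:main}(b) supplies the two test followers. The negative case is the same with the regimes exchanged.

(iii) Put $h=1/\lambda$. In $\mathfrak M_\lambda$, the matrices $\mathbf A,\mathbf C,\mathbf E$ become $\mathbf A-\lambda I$, $\mathbf C-\lambda I$, $h\mathbf E$. All constants below are independent of $t$, $T$ and large $\lambda$.

In the variable $\tau=T-t$, the solutions of \eqref{eq:ric} satisfy
\[
\frac{d}{d\tau}|\Gamma|\le-2\lambda|\Gamma|+C(1+|\Gamma|^2)
\]
and start at size $O(h)$. The same holds for $\Lambda$. For large $\lambda$ they therefore exist for all $\tau$ and remain $O(h)$. It follows that $2\lambda\Gamma^\I-(\Gamma^\I)'=\mathbf D+O(h)$.

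Apply Lemma \ref{lem:id}, in which now $M^\I=\mathbf A-\mathbf B^\I\Gamma^\I$. Write $\delta$ for the $\N$-component minus the $\Pa$-component. Then
\[
M=O(1),\qquad2\lambda M-M'=O(\lambda),\qquad\delta M=O(h),\qquad2\lambda\,\delta M-\delta M'=O(1).
\]
By \eqref{eq:indices}, we also have $2\lambda\Delta-\Delta'=\fa+O(h)$ and $\Delta(T)=h\bar\fa$.

Let $\|\cdot\|$ be the norm of $L^2(t,T)$, and put $\nu^2=\|u\|^2+hu(T)^2$. Any solution of $-e'+\lambda e=b$ satisfies $\|e\|\le h\|b\|+\sqrt h\,|e(T)|$. Applied to \eqref{eq:e}, this gives $\|q\|\le Ch\|q\|+C\nu$, so $\|q\|\le C\nu$. The difference of the two components of \eqref{eq:e} is
\[
-\delta e'+\lambda\,\delta e=(M^\N)^\top\delta q+\delta M^\top q^\Pa+(2\lambda\,\delta M-\delta M')^\top\bc u,\qquad\delta e(T)=\delta M(T)^\top\bc u(T),
\]
and $\delta q=\delta e-\delta M^\top\bc u$. The same estimate gives $\|\delta q\|\le Ch\|\delta q\|+Ch\nu$, so $\|\delta q\|\le Ch\nu$. Finally,
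\[
\bc_0^\top\Theta M^\top q=\bc^\top\Omega\big((M^\N)^\top\delta q+\delta M^\top q^\Pa\big),\qquad q^\top\Theta q=(q^\N+q^\Pa)^\top\Omega\,\delta q.
\]
Hence \eqref{eq:id} becomes
\[
\D_t(f)=h\bar\fa\,u(T)^2+\fa\|u\|^2+O(h)\nu^2.
\]
For small $h$ this has the common sign of $\fa$ and $\bar\fa$, and Theorem \ref{thm:main} applies. Corollary \ref{cor:rep} follows by taking the issue \eqref{eq:rep}. \qed

\subsection{Proof of Theorem \ref{thm:nogo}}

\begin{lemma}\label{lem:bump}
For $k=1$ and $t_0\in(0,T)$, there are $f_j$ with $\D_0(f_j)\to0$ and $\D_{t_0}(f_j)\to\Delta(t_0)$.
\end{lemma}

\begin{proof}
Let $\chi$ be smooth and compactly supported, with $\chi(0)=1$. In Lemma \ref{lem:id}, take $\lambda=t=0$, $u_j(s)=\chi(j(s-t_0))$ and $f_j=-u_j''$, for large $j$. Then $u_j\to0$ and $q_j\to0$ in $L^2$, $e_j\to0$ uniformly, and $\|u_j'\|_{L^1}$ is bounded. Integrating \eqref{eq:point} over $[s,T]$ gives $\D_s(f_j)=\Delta(s)u_j(s)^2+o(1)$ for $s=0$ and $s=t_0$.
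\end{proof}

Suppose competition is unanimous on all the issues $c_i^\top x$. By Lemma \ref{lem:bump} and continuity, the corresponding functions $\Delta_i$ are nonpositive on $[0,T]$. Since $\sum_ic_ic_i^\top=\Omega_x^{-1}$,
\begin{equation}\label{eq:trace}
\tr(\A^\N-\A^\Pa)_{xx}(t)=\sum_i\Delta_i(t)\le0,\qquad t\in[0,T].
\end{equation}
At $t=T$, the left side is
\[
\tr(S\bar\Xi)=\sum_\gamma\big|\bar Q_{\gamma'}^{1/2}\bar G_{\gamma'}D_\gamma R_\gamma^{-1/2}\big|_{\rm HS}^2.
\]
Under (i) this is positive, a contradiction.

Now assume there is no feedback, and rescale the controls so that $R_\gamma=I$. The leaders play an ordinary linear-quadratic game in $x$, and
\[
\A^\I_{xx}=A-SK^\I,\qquad A=\begin{pmatrix}A_\alpha&B_\alpha\\A_\beta&B_\beta\end{pmatrix}.
\]
Here $K^\N x$ collects the $x_\gamma$-component of each $p_\gamma$, and $K^\Pa x$ is the $x$-component of $p_\alpha+p_\beta$. The trace in \eqref{eq:trace} equals $\sum_bb^\top(K^\Pa-K^\N)b$, where $b$ runs over the columns of $\diag(D_\alpha,D_\beta)$.

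Consider the noiseless game on $[t,T]$ started from $b$, and put $\tau=T-t$. Leader $\gamma$ has cost $|o_\gamma|^2+|v_\gamma|^2$, where
\[
o_\gamma=\big(Q_\gamma^{1/2}(x_\gamma-G_\gamma x_{\gamma'}),\ \bar Q_\gamma^{1/2}(x_\gamma-\bar G_\gamma x_{\gamma'})(T)\big)=o^0_\gamma+\Lo_{\gamma\alpha}v_\alpha+\Lo_{\gamma\beta}v_\beta
\]
lies in the product of an $L^2$ space and a Euclidean space. As $\tau\to0$, the free responses $o_\gamma^0$ are $O(1)$ and the operators $\Lo$ are $O(\sqrt\tau)$.

Let $m(\tau)$ be the sum over all $b$ of $|o^0_{\gamma'}|^2$, where $\gamma$ is the leader to whom the column $b$ belongs. The kernels of the operators $\Lo$ are free responses over shorter horizons. Computing Hilbert--Schmidt norms therefore gives
\begin{equation}\label{eq:HS}
\|\Lo_{\alpha\beta}\|^2+\|\Lo_{\beta\alpha}\|^2\le\int_0^\tau m.
\end{equation}

Let $b$ belong to leader $\alpha$. At the Nash equilibrium $v_\gamma=-\Lo_{\gamma\gamma}^*o_\gamma$, so $o_\gamma$ and $v_\gamma$ are $O(1)$ for small $\tau$. The adjoint $p_\alpha(t)$ is half the derivative of leader $\alpha$'s cost in the initial state, so $b^\top K^\N b=\langle o_\alpha^0,o_\alpha\rangle$. The total Nash cost is therefore
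\[
b^\top K^\N b+\langle\Lo_{\alpha\beta}^*o_\alpha,v_\beta\rangle+|o_\beta|^2+|v_\beta|^2.
\]
At this point, half the gradient of the total cost is $(\Lo_{\beta\alpha}^*o_\beta,\Lo_{\alpha\beta}^*o_\alpha)$. The quadratic part of the total cost dominates $|v|^2$, and its minimum is $b^\top K^\Pa b$. Hence
\[
b^\top(K^\Pa-K^\N)b\ge|o_\beta|^2-|\Lo_{\beta\alpha}^*o_\beta|^2-\tfrac54|\Lo_{\alpha\beta}^*o_\alpha|^2.
\]
Also $o_\beta^0=(I+\Lo_{\beta\beta}\Lo_{\beta\beta}^*)o_\beta-\Lo_{\beta\alpha}v_\alpha$. For small $\tau$ this gives $|o_\beta|^2\ge\frac13|o_\beta^0|^2-C\|\Lo_{\beta\alpha}\|^2$.

The same estimates hold with $\alpha$ and $\beta$ exchanged. Summing over $b$ and using \eqref{eq:trace} and \eqref{eq:HS}, we obtain
\[
0\ge\tfrac13m(\tau)-C\int_0^\tau m
\]
for small $\tau$. By Gr\"onwall's lemma, $m$ vanishes near $0$. It is real analytic, so it vanishes identically. By \eqref{eq:HS}, neither leader's control affects the other's cost. The two games then have the same solution, contrary to (ii). \qed

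\subsection{Proofs of Proposition \ref{prop:markov} and Corollary \ref{cor:closed}}

For an issue as in Proposition \ref{prop:markov},
\begin{equation}\label{eq:energy}
\Var\Big(\int_0^T f\cdot y^\I ds\,\Big|\,\F_t\Big)=\sup_u\Big\{2\int_t^Tf\cdot u-\mathcal E_t^\I(u)\Big\},\qquad\mathcal E^\I_t(u)=\int_t^T|u'+\Upsilon^\I u|^2,
\end{equation}
where $u$ runs over $H^1(t,T)$ with $u(t)=0$. Extended by $+\infty$, the forms $\mathcal E_t^\I$ are convex and lower semicontinuous on $L^2$. By Legendre duality, Theorem \ref{thm:main}(c) is equivalent to $\mathcal E_t^\Pa\ge\mathcal E_t^\N$ for all $t$. With $\tilde\Delta=\Upsilon^\Pa-\Upsilon^\N$, an integration by parts gives
\[
(\mathcal E_t^\Pa-\mathcal E_t^\N)(u)=(u^\top\tilde\Delta u)(T)+\int_t^T\big[u^\top(U^\Pa-U^\N)u-u^\top(\tilde\Delta-\tilde\Delta^\top)u'\big]ds.
\]
The stated conditions are clearly sufficient. They are necessary by the oscillating and concentrating test functions used in Appendix \ref{app:main}. This proves the proposition.

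\emph{Corollary \ref{cor:closed}(i).} Change coordinates within each leader's state, and multiply both costs by a common constant, so that $\Omega_x=S=I$. This changes $\Xi$ and $\bar\Xi$ by a congruence and a positive factor. Since $A$ is block diagonal, \eqref{eq:adj} gives $\Upsilon^\I=K^\I-A$ with
\[
-(K^\I)'=K^\I A+A^\top K^\I-(K^\I)^2+\mathsf H^\I,\qquad K^\I(T)=\bar{\mathsf H}^\I.
\]
Here $\mathsf H^\Pa$ and $\bar{\mathsf H}^\Pa$ are symmetric, $\mathsf H^\N=\mathsf H^\Pa-\Xi$, and $\bar{\mathsf H}^\N=\bar{\mathsf H}^\Pa-\bar\Xi$. Thus $K^\Pa$ is symmetric, and $K^\N$ is symmetric on $[0,T]$ if and only if $\Xi$ and $\bar\Xi$ are. In that case $U^\I=A^\top A+\mathsf H^\I$, so $U^\Pa-U^\N=\Xi$ and $\tilde\Delta(T)=\bar\Xi$.

Proposition \ref{prop:markov} now gives the claim for cooperation. For competition it requires $\Xi,\bar\Xi\preceq0$. Their diagonal blocks are positive semi-definite, so this forces $\Xi=\bar\Xi=0$.

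\emph{Corollary \ref{cor:closed}(ii).} Assume the noise is nonzero, since otherwise there is nothing to prove. Put $\varsigma=D^2/R$. By symmetry, $x_\alpha+x_\beta$ is Markov with $\Upsilon^\I=\varsigma K_+^\I-(a+b)$, where $K^\I_+$ is the eigenvalue of $K^\I$ on $(1,1)$. Evaluating \eqref{eq:adj} on this direction gives, as in \cite{CNYZ},
\begin{align*}
-(K_+^\Pa)'&=2(a+b)K_+^\Pa-\varsigma(K_+^\Pa)^2+Q(1-G)^2,&K_+^\Pa(T)&=\bar Q(1-\bar G)^2,\\
-(K_+^\N)'&=2(a+b)K_+^\N-\varsigma(K_+^\N)^2+Q(1-G)-b\tilde K,&K_+^\N(T)&=\bar Q(1-\bar G),\\
-\tilde K'&=(2a-\varsigma K_+^\N)\tilde K+Q(1-G^2),&\tilde K(T)&=\bar Q(1-\bar G^2).
\end{align*}
Here $\tilde K$ is the coefficient of the $x_\alpha$-component of $p_\alpha$ minus that of its $x_\beta$-component. The last equation is linear in $\tilde K$, so $\tilde K\ge0$ when $|G|,|\bar G|<1$. The first two give
\begin{equation}\label{eq:U}
U^\Pa=(a+b)^2+\varsigma Q(1-G)^2,\qquad U^\N=(a+b)^2+\varsigma\big(Q(1-G)-b\tilde K\big).
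\end{equation}
Hence $U^\Pa-U^\N=\varsigma\big(b\tilde K-QG(1-G)\big)$ and $\tilde\Delta(T)=-\varsigma\bar Q\bar G(1-\bar G)$. Both are nonnegative in the first case and nonpositive in the second, so Proposition \ref{prop:markov} applies after normalizing the noise. Replacing $x_\beta$ by $-x_\beta$ changes the signs of $b,G,\bar G$, which settles the issue $x_\alpha-x_\beta$. \qed

\subsection{Proof of Theorem \ref{thm:mf}}

Put $Z=(I+\kappa\G)^{-1}$, so that $\kappa\psi(\G)=Z-FZ^2$. Take $Z_-=\diag(a,b)$ with $0<a<b<1$, and $Z_+=Z_-+\varepsilon\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. For small $\varepsilon>0$, the corresponding matrices satisfy $\G_-\succeq\G_+\succeq0$, and
\[
\kappa\big(\psi(\G_+)-\psi(\G_-)\big)=\varepsilon\begin{pmatrix}1-2Fa&1-F(a+b)\\1-F(a+b)&1-2Fb\end{pmatrix}+O(\varepsilon^2).
\]
The displayed (Loewner) matrix has determinant $-F^2(a-b)^2<0$. So $\eta$ can be chosen to give $\omega_+-\omega_-$ either sign. Choose $t_0\in(0,T)$ with $\Delta(t_0)\neq0$. Along the functions of Lemma \ref{lem:bump}, the quantity \eqref{eq:step} tends to $(\omega_+-\omega_-)\Delta(t_0)$. Lemma \ref{lem:test} then provides the two communities.

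For the bound, note that for $s\ge0$,
\[
(1+\kappa^2s)\,\psi(s)=1+\frac{F^2s}{(1+\kappa s)^2}\in\Big[1,\,1+\frac{F^2}{4\kappa}\Big].
\]
Let $V$ be the value of the convex follower obtained from Definition \ref{def:test} by replacing $F$ with $0$ and $g$ with $\kappa g$. Lemma \ref{lem:test} and the spectral theorem give
\[
V(y^\I)\le J^\I\le\Big(1+\frac{F^2}{4\kappa}\Big)V(y^\I).
\]
Since $V(y^\Pa)\le V(y^\N)$, the claim follows. \qed

\end{appendices}
\end{document}
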